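\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Asymptotic Normality for the Graph Encoder Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The encoder embedding represents a vertex by its average edge weight to each class. Shen (2024) established a law of large numbers and a central limit theorem for this embedding on general graphs, using moment calculations and Lyapunov's theorem. We give a short proof that assumes only finite variances and quotes no central limit theorem. It is a form of Stein's method in which a cutoff makes the solution of Stein's equation compactly supported, so that the usual estimates on the solution are unnecessary. No characteristic functions, smoothing or second-order expansions are used. We also show that two accompanying statements, on per-class normality and discriminant analysis, need correction, and we derive corrected versions.
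\end{abstract}

\section{Introduction}

Networks, distance matrices and kernel matrices all record one number for each pair of observations, and all can be treated as weighted graphs. When some vertices are labeled, the one-hot encoder embedding \citep{GEE} turns such a graph into Euclidean data by averaging the edges of each vertex class by class.

Asymptotic normality of the embedding was first proved for stochastic block models and random dot product graphs \citep{GEE}, and was later used for latent community recovery \citep{Refined}. The main theorem of \citet[Theorem 1]{Shen} extends it to arbitrary pairwise functions. That proof computes means, second moments and covariances, checks a third-moment condition, and invokes Lyapunov's central limit theorem. It can be abbreviated by quoting the Lindeberg--L\'evy theorem for each coordinate. But the Lindeberg--L\'evy theorem is the one-class case of the finite-variance statement, so the quotation contains all of the difficulty.

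There are three standard short ways to supply what is quoted. Characteristic functions require L\'evy's continuity theorem. The swapping argument \citep{Lindeberg,Trotter}, of which \citet{Pippenger} and \citet{Chin} give elementary versions, requires smooth test functions, a chain of hybrid Gaussian sums and second-order Taylor expansions. Stein's method \citep{Stein72,Stein86} has the lightest probabilistic step, the removal of one summand. Its cost is analytic: the solution of a differential equation must be controlled on the whole line \citep{CGS,Chatterjee}. The resulting continuity theorem is the reason \citet{Chin} considers this route less elementary.

This paper removes that cost. We cut off the test function, and center it with respect to the cut-off Gaussian weight. The solution of Stein's equation then has compact support, which gives all the regularity needed, and the cutoff error is controlled by the same variance that gives the law of large numbers. The equation and the removal of one summand belong to Stein's method. Subtracting a multiple of a bump function to obtain a compactly supported primitive is the usual device for proving the du Bois-Reymond lemma. Our contribution is to combine them into a direct proof. We have not seen this combination in the literature, although we cannot exclude that it is folklore.

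\section{General Graph Model and Encoder Transformation}

\subsection{Model Definition}

We use the model of \citet{Shen}, with all vectors written as rows. Let $(X,Y)$, $(U,V)$ and $(U_1,V_1),\ldots,(U_m,V_m)$ be independent and identically distributed (i.i.d.) in $\mathbb{R}^p\times\{1,\ldots,K\}$, with $\pi_k=P(Y=k)>0$. The vertex to be embedded has latent variable $X$ and unknown label $Y$. Among the $n$ vertices of the graph, $m$ have known labels $V_1,\ldots,V_m$. For a measurable pairwise function $\kappa$, the edges to these vertices have weights
\[
A_j=\kappa(X,U_j),\qquad j=1,\ldots,m.
\]
The function $\kappa$ may be random. This means that $A_j=\kappa(X,U_j,\eta_j)$, where the $\eta_j$ are i.i.d.\ and independent of everything else. We omit $\eta_j$ from the notation.

\subsection{Examples}

Deterministic choices of $\kappa(x,u)$ include the distance $\|x-u\|_2$, the inner product $xu^T$ and any kernel. Random choices include random dot product graphs and weighted or degree-corrected block models. Any label or degree parameter on which $\kappa$ depends is counted as part of the latent variable.

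\subsection{The Encoder Transformation}

\begin{definition}
Let $m_k$ be the number of $j$ with $V_j=k$. The encoder embedding is $Z=[Z_1,\ldots,Z_K]$, where
\[
Z_k=\frac1{m_k}\sum_{j:\,V_j=k}A_j .
\]
\end{definition}

\section{Asymptotic Theorems}

Write $D=\operatorname{Diag}(\sqrt{m_1},\ldots,\sqrt{m_K})$, and define
\[
\mu_x(k)=E(\kappa(x,U)\mid V=k),\qquad
\sigma_x^2(k)=\operatorname{Var}(\kappa(x,U)\mid V=k).
\]
Let $\mu_x=[\mu_x(1),\ldots,\mu_x(K)]$ and $\Sigma_x=\operatorname{Diag}(\sigma_x^2(1),\ldots,\sigma_x^2(K))$.

\subsection{Assumptions}

We assume throughout that
\begin{itemize}
\item $m_k\to\infty$ for each $k$ as $n\to\infty$;
\item the labels $V_1,\ldots,V_m$ are conditioned on at each $n$;
\item $\kappa(x,U)$ has a finite second moment, at the given $x$ in Theorem~\ref{thm1} and at almost every $x$ afterwards.
\end{itemize}
These are weaker than the assumptions of \citet{Shen}, who takes $m_k=\Theta(n)$ and uses third moments. The last assumption says only that $\Sigma_x$ is defined. Zero variances are allowed.

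\subsection{Asymptotic Normality}

We begin with the main theorem.

\begin{theorem}\label{thm1}
Conditionally on $X=x$, as $n\to\infty$,
\[
Z\stackrel{prob}{\longrightarrow}\mu_x
\qquad\text{and}\qquad
(Z-\mu_x)D\stackrel{dist}{\longrightarrow}\mathcal N(0,\Sigma_x).
\]
\end{theorem}

\begin{proof}
Given $X=x$ and the labels, the edges are independent, and the law of $A_j$ depends only on $V_j$. The coordinates of $Z$ use disjoint sets of edges. Hence the distribution function of $(Z-\mu_x)D$, like that of $\mathcal N(0,\Sigma_x)$, is the product of its marginals, and it suffices to treat one coordinate $k$.

If $\sigma_x(k)=0$, then $Z_k=\mu_x(k)$ almost surely. Otherwise put $r=m_k$, and let $\xi_1,\ldots,\xi_r$ be the edges to class $k$, standardized to mean $0$ and variance $1$. Then
\[
S=\frac{\sqrt r\,(Z_k-\mu_x(k))}{\sigma_x(k)}=\frac{\xi_1+\cdots+\xi_r}{\sqrt r}
\]
has $ES^2=1$, so $Z_k\to\mu_x(k)$ in mean square and hence in probability. It remains to show that $Ef(S)\to Ef(G)$ for every continuous $f$ with $|f|\le1$, where $G$ is standard normal.

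\smallskip
\emph{Cut off the test function.} Fix $\delta>0$ and set
\[
\chi(w)=\max(0,\,1-\delta w^2),\qquad
c=\frac{E[f(G)\chi(G)]}{E\chi(G)}\in[-1,1],\qquad
h=(f-c)\chi .
\]
Then $Eh(G)=0$ and $|f(w)-c-h(w)|\le2\delta w^2$. Since $ES^2=EG^2=1$,
\begin{equation}\label{eq1}
|Ef(S)-Ef(G)|\le 4\delta+|Eh(S)|.
\end{equation}
The function
\[
q(w)=e^{w^2/2}\int_{-\infty}^{w}h(t)e^{-t^2/2}\,dt
\]
is continuously differentiable and satisfies $q'(w)-wq(w)=h(w)$. It has compact support, because $h$ does and $Eh(G)=0$. So $q'$ is bounded and uniformly continuous. That is, $\omega(s)=\sup_{|a-b|\le s}|q'(a)-q'(b)|$ is bounded and tends to $0$ as $s\to0$.

\smallskip
\emph{Remove one edge.} The sum $T=S-\xi_1/\sqrt r$ is independent of $\xi_1$. Symmetry among the $\xi_j$, followed by $E[\xi_1q(T)]=0$, gives
\[
E[Sq(S)]=\sqrt r\,E[\xi_1q(S)]
=\sqrt r\,E\big[\xi_1(q(S)-q(T))\big]
=E\Big[\xi_1^2\int_0^1q'\Big(T+\frac{t\xi_1}{\sqrt r}\Big)dt\Big].
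\]
The last expression is within $E[\xi_1^2\,\omega(|\xi_1|/\sqrt r)]$ of $E[\xi_1^2q'(T)]=Eq'(T)$, which in turn is within $E\omega(|\xi_1|/\sqrt r)$ of $Eq'(S)$. Neither $\omega$ nor the law of $\xi_1$ depends on $n$, so dominated convergence yields
\begin{equation}\label{eq2}
|Eh(S)|=|Eq'(S)-E[Sq(S)]|
\le E\Big[(1+\xi_1^2)\,\omega\Big(\frac{|\xi_1|}{\sqrt r}\Big)\Big]\longrightarrow0 .
\end{equation}
Since $\delta$ was arbitrary, Equations~\ref{eq1} and~\ref{eq2} give $Ef(S)\to Ef(G)$.
\end{proof}

The choice of $c$ is what shortens the argument. With the customary right-hand side $f-Ef(G)$, the solution $q$ is a growing exponential times a Gaussian tail integral, and the cancellation between them has to be estimated. With the right-hand side $h$, the tail integral is exactly zero.

The theorem also holds without conditioning on the labels, with $Z_k=0$ when $m_k=0$. Indeed, every $m_k$ tends to infinity almost surely as $m\to\infty$, and both conclusions can be averaged over the labels by dominated convergence.

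Averaging over $X$ in the same way gives the per-class limit. The hypothesis of \citet[Theorem 2]{Shen}, as it is used in the proof there, is that $\operatorname{Var}(\mu_X(k)\mid Y=y)=0$ for every $k$. Equivalently, for some constant vector $\mu_y$,
\begin{equation}\label{eq3}
\mu_X=\mu_y\quad\text{almost surely given }Y=y.
\end{equation}

\begin{theorem}\label{thm2}
Suppose Equation~\ref{eq3} holds for class $y$. Conditionally on $Y=y$,
\[
Z\stackrel{prob}{\longrightarrow}\mu_y
\qquad\text{and}\qquad
(Z-\mu_y)D\stackrel{dist}{\longrightarrow}N\Sigma_X^{1/2},
\]
where $N\sim\mathcal N(0,I_K)$ is independent of $(X,Y)$. The limit is normal if and only if $\Sigma_X$ is almost surely constant given $Y=y$. In that case it is $\mathcal N(0,\Sigma_y)$, where $\Sigma_y=E(\Sigma_X\mid Y=y)$.
\end{theorem}

\begin{proof}
Given $X$, the embedding is independent of $Y$. For almost every $x$ in class $y$, Theorem~\ref{thm1} gives
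\[
P(\|Z-\mu_y\|>\epsilon\mid X=x)\to0,\qquad
E[F((Z-\mu_y)D)\mid X=x]\to EF(N\Sigma_x^{1/2})
\]
for every $\epsilon>0$ and bounded continuous $F$. Integrating over $x$ proves both limits.

If $\Sigma_X$ is constant, the limit is $\mathcal N(0,\Sigma_y)$. Conversely, suppose that the symmetric variable $W=N_k\sigma_X(k)$ is normal with variance $v$ given $Y=y$. Computing $E(\cos(tW)\mid Y=y)$ in two ways gives
\[
E\big(e^{-t^2\sigma_X^2(k)/2}\mid Y=y\big)=e^{-t^2v/2}.
\]
The cases $t=1$ and $t=\sqrt2$ show that $e^{-\sigma_X^2(k)/2}$ has conditional variance zero.
\end{proof}

\citet[Theorem 2]{Shen} asserts normality under Equation~\ref{eq3} alone, and this can fail. Take $K=p=1$, $X\sim\mathcal N(0,1)$ and $\kappa(x,u)=xu$, so that $\mu_x=0$ for all $x$. For every $m$, the variable $\sqrt m\,Z=X\sum_jU_j/\sqrt m$ is a product of two independent standard normals. It has variance $1$ and fourth moment $9$, so it is not normal.

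\subsection{Discriminant Analysis}

Discriminant analysis fits the law $\mathcal N(\hat\mu_y,D^{-1}\hat\Sigma_yD^{-1})$ to class $y$. Its prediction $g_m(z)$ is a class that minimizes
\[
Q_y(z)=(z-\hat\mu_y)D\hat\Sigma_y^{-1}D(z-\hat\mu_y)^T+\log\det\hat\Sigma_y-2\log\pi_y .
\]
As in \citet{Shen}, the estimates are taken to be consistent. Precisely, we assume that $\hat\mu_y\to\mu_y$ and that $\hat\Sigma_y$ converges to a fixed positive definite matrix, both in probability. This covers the linear as well as the quadratic rule.

\begin{theorem}\label{thm3}
Suppose Equation~\ref{eq3} holds for every class, the class means $\mu_y$ are distinct, and $m_k=\Theta(m)$ for every $k$. Then $P(g_m(Z)\ne Y)\to0$. In particular, discriminant analysis asymptotically attains the Bayes error.
\end{theorem}

\begin{proof}
The diagonal entries of $D/\sqrt m$ eventually lie in $[a,1]$ for some $a>0$. Condition on $Y=y$. By Theorem~\ref{thm2}, $Z-\hat\mu_l\to\mu_y-\mu_l$ in probability for each class $l$. Hence $Q_y(Z)/m\to0$ in probability. For $l\ne y$ the limit $\mu_y-\mu_l$ is nonzero, so $Q_l(Z)/m$ exceeds a positive constant with probability tending to one.
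\end{proof}

\citet[Theorem 3]{Shen} asserts that, when the class densities are bounded, $g_m(z)$ eventually agrees with the Bayes classifier at each fixed $z$ in the support of $Z$. Under Equation~\ref{eq3} the density bound cannot be uniform in $m$, because $Z$ concentrates. With a bound for each $m$, the assertion fails, as the following example shows.

Take a block model with two classes and $m_1=m_2=m/2$. Let the weights be uniform on $[0,2]$ within class $1$, and $\mathcal N(0,1/3)$ for all other pairs. The class means are $[1,0]$ and $[0,0]$, both classes have $\Sigma_y=I_2/3$, and both densities are bounded for each $m$. Near $z=[3,0]$ only class $2$ has positive density, so the Bayes classifier chooses class $2$ for every $m$. However, with consistent estimates of these parameters, $Q_1(z)/m\to6$ and $Q_2(z)/m\to27/2$. Thus $g_m(z)=1$ with probability tending to one.

\section{Comparison of Proofs}

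With $K=p=1$ and $\kappa(x,u)=u$, Theorem~\ref{thm1} is the classical central limit theorem. A comparison of proofs must therefore include the proof of any limit theorem that they quote. Table~\ref{tab1} lists what each route needs beyond basic facts: independence, first-order calculus, uniform continuity, dominated convergence, and the equivalence of the usual definitions of convergence in distribution.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{0.30\textwidth}||p{0.61\textwidth}|}
\hline
Route & Further ingredients\\
\hline
\citet{Shen} & Second-moment and covariance expansions; a third-moment condition; Lyapunov's central limit theorem\\
\hline
Characteristic functions & L\'evy's continuity theorem; the Gaussian Fourier transform; a second-order expansion\\
\hline
Swapping \citep{Pippenger,Chin} & Reduction to test functions with two or three derivatives; stability of the normal law under sums; a chain of hybrid sums; second-order expansions\\
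\hline
Usual Stein method \citep{CGS} & Stein's equation; removal of one summand; estimates for the solution and its derivatives on the whole line\\
\hline
This paper & Stein's equation with a cutoff; removal of one summand\\
\hline
\end{tabular}
\caption{Ingredients of complete proofs of the main theorem. Those in the last row are carried out in full in the proof of Theorem~\ref{thm1}.}
\label{tab1}
\end{table}

The present proof works directly with an arbitrary bounded continuous test function and differentiates only once. It uses nothing about the normal law except its density and its variance. The estimates omitted from Stein's method are those that would give an explicit rate of convergence, which the theorem does not assert.

\section{Conclusion}

We proved the law of large numbers and the central limit theorem for the encoder embedding of a general graph by cutting off a test function and removing one edge. The argument needs only finite variances and class sizes that tend to infinity.

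Within a class of constant conditional mean, the limit is a Gaussian scale mixture, and it is normal exactly when the conditional variances are also constant. When the class means are distinct, the law of large numbers alone shows that discriminant analysis has vanishing error. Optimality for classes that share a mean is not addressed here.

\end{document}
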